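# The Rank–Accuracy Tradeoff in Sparsely Observed Matrix Completion, and a Frank-Wolfe Method with In-Face Steps that Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** For matrix completion over a nuclear norm ball of radius $\delta$, the Frank-Wolfe method guarantees error $O(\delta^2/r)$ at rank $r$. This is optimal when every entry is observed. We ask how the best possible tradeoff depends on the pattern of observed entries, with no assumption on their values. With at most $a\ge3$ entries per row and $b\ge3$ per column, the worst-case error has order $\delta^2\min\{a,r\}\min\{b,r\}/r^3$. For a random $n\times n$ pattern with $d=\rho n=n^\gamma$ entries per row on average and $0<\gamma<1/2$, it has order $\delta^2(\rho/r+\min\{r,d\}/r^3)$, for all $r$ up to a constant fraction of the rank at which it vanishes. We also find the exact order for $1/2<\gamma<1$. The upper bounds are attained by steps inside the minimal face that are orthogonal to the gradient. With these steps we obtain a Frank-Wolfe method that keeps the classical error bound at every iteration $k$, while its rank has the optimal order, for example $(abk)^{1/3}$ in place of $k$.

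## 1 Introduction

In matrix completion, the entries of $X\in\mathbb R^{m\times n}$ are known only on a nonempty set $\Omega$, the *pattern*, and one seeks a matrix of low rank that fits them. The standard convex formulation is
$$f^*:=\min_{Z\in\mathcal B}\ f(Z),\qquad f(Z):=\tfrac12\sum_{(i,j)\in\Omega}(Z_{ij}-X_{ij})^2,\tag{1}$$
where $\mathcal B$ is the nuclear norm ball of radius $\delta$. After solving $k$ linear optimization subproblems, the Frank-Wolfe method has an iterate satisfying [9, 13, 14]
$$f(Z^k)-f^*\le\frac{8\delta^2}{k+2},\qquad \operatorname{rank}(Z^k)\le k.\tag{2}$$
(We count the subproblem that produces the starting point, so our $k$ is the $k+1$ of [9].)

Freund, Grigas and Mazumder [9] introduced *in-face* steps in order to lower the rank in (2) while keeping the error bound. These steps stay in the minimal face of $\mathcal B$ containing the iterate. They work well in experiments, but the rank guarantee in [9] improves on (2) only through the number of such steps that happen to be accepted. A better worst-case guarantee may seem impossible, since error of order $\delta^2/r$ at rank $r$ is unavoidable in general [13]. However, the example behind that lower bound is fully observed, whereas $\Omega$ is typically sparse.

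We therefore ask: *what is the tradeoff between rank and accuracy for a given pattern, and can in-face steps attain it?* The quantity in question is
$$T_\Omega(r):=\sup_{X,\ \delta>0}\ \frac{\min\{f(Z):Z\in\mathcal B,\ \operatorname{rank}(Z)\le r\}-f^*}{\delta^2}.$$
It is nonincreasing in $r$, and (2) gives $T_\Omega(r)\le8/(r+2)$.

Earlier pattern-dependent bounds concern exact solutions. The theorem of Barvinok [2] and Pataki [19] gives $T_\Omega(r)=0$ for $r\ge\sqrt{2|\Omega|+2}$, and small treewidth also guarantees exact solutions of small rank, see Laurent and Varvitsiotis [16]. Approximate rank reduction is usually done by random projection, as in So, Ye and Zhang [20], where the variance decays like $1/r$. On the algorithmic side, Cheung and Li [6] propose rank-drop steps, and Yurtsever et al. [23] store a sketch of a high-rank iterate. Allen-Zhu et al. [1], Ding et al. [8] and Garber [10, 11] prove linear convergence of Frank-Wolfe variants, which implies low rank at high accuracy. These rates require strong convexity or quadratic growth. For (1) such conditions need not hold, and their constants depend on the data. To our knowledge, the order of $T_\Omega(r)$ has not been determined for bounded-degree or random patterns.

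**In-face directions orthogonal to the gradient.** The minimal face of a boundary point of rank $R$ has dimension $R(R+1)/2-1$. An away step uses a single direction in this face. We use the large dimension to hold fixed about $R^2/64$ linear functionals, namely those to which the observed entries are most sensitive. Enough freedom remains to remove a quarter of the rank. The argument combines Pataki's dimension count [19] with the iterated partial rounding of discrepancy theory [3, 22].

### 1.1 Organization/Results

In Section 2 we define an explicit profile $\varphi_\Omega$ and prove, using only in-face steps, that $T_\Omega=O(\varphi_\Omega)$ for every pattern (Theorem 1). In Section 3 we insert these steps into the Frank-Wolfe method. The new method satisfies the error bound in (2), constant included, and its rank at iteration $k$ is at most a constant times the first $r$ with $\varphi_\Omega(r)\le1/k$ (Theorem 2). In Section 4 we show that the methods of [9] have no such guarantee. We then prove matching lower bounds, valid for all methods, under degree constraints (Theorem 3) and for random patterns (Theorem 4). The table lists the resulting orders.

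| Pattern | Error at rank $r$, over $\delta^2$ | Rank at iteration $k$ |
|---|---|---|
| fully observed (classical) | $1/r$ | $k$ |
| at most $a$ entries per row | $a/r^2$ | $\sqrt{ak}$ |
| also at most $b$ per column | $ab/r^3$ | $(abk)^{1/3}$ |
| random, $d=\rho n=n^\gamma$, $\gamma<\frac12$ | $\rho/r+\min\{r,d\}/r^3$ | $\rho k+\min\{\sqrt k,(dk)^{1/3}\}$ |

### 1.2 Notation

We write $\|\cdot\|_{N1}$, $\|\cdot\|_{N\infty}$ and $\|\cdot\|_F$ for the nuclear, spectral and Frobenius norms, and $\bullet$ for the trace inner product. The matrix $Z_\Omega$ agrees with $Z$ on $\Omega$ and is zero elsewhere, and $\|Z\|_\Omega:=\|Z_\Omega\|_F$. The all-ones matrix is $J$. We also regard $\Omega$ as a bipartite graph whose vertices are the rows and the columns.

The minimal face of $\mathcal B$ containing $Z$ is $\mathcal F(Z)$. If $Z+\Delta$ and $Z-\Delta$ both lie in $\mathcal B$, then both lie in $\mathcal F(Z)$. If $\|G\|_{N\infty}=1$, and the columns of $U$ and $V$ are paired orthonormal bases of the left and right singular spaces of $G$ for the singular value $1$, then (see [21])
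$$\{Z\in\mathcal B:G\bullet Z=\delta\}=\{UMV^T:M\succeq0,\ \operatorname{Tr}M=\delta\}.\tag{3}$$

## 2 In-Face Steps and the Observation Pattern

### 2.1 The profile of a pattern

Let $e(s)$ be the largest number of observed entries in a submatrix with at most $s$ rows and at most $s$ columns. For $\rho\ge0$ let $\lambda(\rho):=\|J_\Omega-\rho J\|_{N\infty}$, a quantity familiar from recovery guarantees for deterministic sampling [5]. For integers $s\ge1$ define
$$\varphi(s)=\varphi_\Omega(s):=\min\left\{\frac{e(s)}{s^3},\ \ \min_{\rho\ge0}\left(\frac{2\rho}{s}+\frac{\lambda(\rho)^2}{s^3}\right)\right\}.$$
The function $e(s)$ is nondecreasing, and averaging over submatrices shows that $e(s)/s^2$ is nonincreasing. Moreover $\varphi(1)=1$, because $\lambda(\rho)\ge|1-\rho|$. Hence
$$s\varphi(s)\text{ is nonincreasing},\qquad s^3\varphi(s)\text{ is nondecreasing},\qquad s^{-3}\le\varphi(s)\le s^{-1}.\tag{4}$$

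The pattern enters our upper bounds through the following inequality.

**Proposition 1.** *Let $\theta:=\varphi(s)/s$. Suppose that $p\in[0,1/s]^m$ and $q\in[0,1/s]^n$ each have sum at most $1$. Then*
$$\sum_{(i,j)\in\Omega}\min\{p_iq_j,\theta\}\le s^2\theta.$$

**Proof:** Suppose first that $\theta=e(s)/s^4$. The bilinear form $\sum_\Omega p_iq_j$ is maximized at a pair of extreme points. These are indicator vectors of sets of size at most $s$, divided by $s$. So the form is at most $e(s)/s^2=s^2\theta$.

Otherwise $\theta=2\rho/s^2+\lambda^2/s^4$ for some $\rho\ge0$, with $\lambda=\lambda(\rho)$. For $t\ge0$ put $u_i(t):=\mathbf 1[t\le p_i]$ and $v_j(t):=q_j\mathbf 1[tq_j\le\theta]$. Then
$$\int_0^\infty u_iv_j\,dt=\min\{p_iq_j,\theta\},\qquad\int_0^\infty\|u\|_2^2\,dt\le1,\qquad\int_0^\infty\|v\|_2^2\,dt\le\theta.$$
Write $J_\Omega=\rho J+(J_\Omega-\rho J)$ and apply the Cauchy–Schwarz inequality to the second part. The sum is then at most
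$$\rho+\lambda\sqrt\theta\le\rho+\frac{\lambda^2}{2s^2}+\frac{s^2\theta}2=s^2\theta.\qquad\square$$

### 2.2 The rank-reduction step

**Proposition 2.** *Let $W$ have rank $R\ge8$ and nuclear norm $w$, let $s:=\lfloor R/8\rfloor$, and let $G_1,G_2\in\mathbb R^{m\times n}$. One can compute a matrix $\Delta$ such that*

1. *$\|W\pm\Delta\|_{N1}=w$ and $G_1\bullet\Delta=G_2\bullet\Delta=0$;*
2. *$\operatorname{rank}(W+\Delta)\le3R/4$;*
3. *$\|\Delta\|_\Omega^2\le(R/s)\,\varphi(s)\,w^2$.*

**Proof:** Let $W=UDV^T$ be the thin SVD, and let $x_i^T$ and $y_j^T$ be the rows of $UD^{1/2}$ and $VD^{1/2}$. The weights $p_i:=\|x_i\|_2^2/w$ and $q_j:=\|y_j\|_2^2/w$ each sum to $1$. Call the $s$ rows and the $s$ columns of largest weight *heavy*. All other weights are at most $1/s$. Let $\mathcal N\subseteq\mathbb R^R$ be the orthogonal complement of the heavy $x_i$ and $y_j$, so that $\dim\mathcal N\ge R-2s$.

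We take $\Delta=UD^{1/2}YD^{1/2}V^T$, where $Y$ is symmetric with range in $\mathcal N$. Then $\Delta_{ij}=x_i^TYy_j$ vanishes in heavy rows and columns. Hence $\|\Delta\|_\Omega^2$ equals
$$Q(Y):=\sum_{(i,j)\in\Omega'}(x_i^TYy_j)^2,$$
where $\Omega'$ consists of the observed entries outside the heavy rows and columns.

Regard $Q$ as a quadratic form on all symmetric $R\times R$ matrices. Its nonzero eigenvalues are those of the Gram matrix $K$ of the matrices $\frac12(x_iy_j^T+y_jx_i^T)$, $(i,j)\in\Omega'$. The diagonal entries of $K$ are at most $w^2p_iq_j$. Put $\theta:=\varphi(s)/s$ and $\chi(t):=\min\{t/(\theta w^2),1\}$. Since $\chi$ is concave and nondecreasing, Proposition 1 gives
$$\operatorname{Tr}\chi(K)\le\sum_{e\in\Omega'}\chi(K_{ee})\le s^2.$$
Thus at most $s^2$ eigenvalues of $Q$ exceed $\theta w^2$.

We impose $s^2+3$ homogeneous linear equations on $Y$: it is orthogonal to $s^2$ leading eigenvectors of $Q$, and $D\bullet Y=G_1\bullet\Delta=G_2\bullet\Delta=0$. Start from $Y=0$ and maintain $-I\preceq Y\preceq I$. Consider the span of the eigenvectors of $Y$ in $\mathcal N$ whose eigenvalues lie in $(-1,1)$. If its dimension exceeds $2s$, then the symmetric matrices supported on it form a space of dimension at least $(2s+1)(s+1)>s^2+3$. So some nonzero such matrix satisfies the equations. Move along it until one more eigenvalue reaches $\pm1$.

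After at most $R$ moves, at least $R-4s\ge R/2$ eigenvalues of $Y$ equal $\pm1$. Replacing $Y$ by $-Y$ if necessary, at least $R/4$ of them equal $-1$. Now
$$W\pm\Delta=U\big[D^{1/2}(I\pm Y)D^{1/2}\big]V^T,$$
and the matrix in brackets is positive semidefinite with trace $w$. This proves items 1 and 2. Finally, $Q(Y)\le\theta w^2\|Y\|_F^2\le\theta w^2R$. $\square$

The construction never evaluates $\varphi$. Given the thin SVD of $W$, it uses linear algebra whose cost is polynomial in $R$ and linear in $|\Omega|+m+n$.

Now fix any integer $s\ge1$, and repeat the step as long as the rank exceeds $8s$. The matrices $G_1,G_2$ may change from step to step. If step $t$ starts at rank $R_t$, then $s_t:=\lfloor R_t/8\rfloor\ge\max\{s,R_t/16\}$. By (4),
$$\frac{R_t}{s_t}\varphi(s_t)\le\frac{R_t}{s_t^2}\,s\varphi(s)\le\frac{256\,s\varphi(s)}{R_t}.$$
Since $R_{t+1}\le3R_t/4$, we have $\sum_t1/R_t\le4/(8s)$. Therefore
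$$\sum_t\|\Delta_t\|_\Omega^2\le128\,\varphi(s)\,w^2.\tag{5}$$

**Theorem 1.** *For every $Z\in\mathcal B$ and every integer $s\ge1$ there is $Z'\in\mathcal F(Z)$ with*
$$\operatorname{rank}(Z')\le8s,\qquad f(Z')\le f(Z)+64\,\delta^2\varphi_\Omega(s).$$
*Consequently $T_\Omega(r)\le C\varphi_\Omega(r)$ for all $\Omega$ and $r\ge1$, where $C$ is an absolute constant.*

**Proof:** Apply the repeated step to $W=Z$, with $G_1$ the gradient at the current point and $G_2=0$. By item 1, every step stays in $\mathcal F(Z)$ and increases $f$ by exactly $\frac12\|\Delta_t\|_\Omega^2$. The first claim follows from (5).

For $r\ge8$, apply this to an optimal $Z$ with $s=\lfloor r/8\rfloor$, and note that $\varphi(s)\le16^3\varphi(r)$ by (4). For $r<8$ we have $T_\Omega(r)\le8/3$ and $\varphi(r)\ge7^{-3}$. $\square$

The first claim and its proof extend to any loss satisfying $f(Z+\Delta)\le f(Z)+\nabla f(Z)\bullet\Delta+\frac12\|\Delta\|_\Omega^2$, such as the logistic loss on the observed entries.

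## 3 A Frank-Wolfe Method with In-Face Rank Reduction

Define
$$r_\Omega(k):=\min\{s\ge1:\varphi_\Omega(s)\le1/k\}.$$
By (4), $k^{1/3}\le r_\Omega(k)\le k$. Theorem 1 can round the $k$th Frank-Wolfe iterate to rank $O(r_\Omega(k))$, but that iterate may have rank $k$ and must first be stored. Rounding the whole iterate at every iteration would pay the error in Theorem 1 too often.

We instead hold the iterate as a sum of blocks, each stored by its thin SVD. Recent blocks have small nuclear norm, so they can be rounded often and to very low rank. The blocks are merged on the binary schedule of Bentley and Saxe [4]. Let $\omega_k:=k(k+1)/2$.

> **Algorithm 1: Frank-Wolfe Method with In-Face Rank Reduction**
>
> Start with $Z^0=0$ and an empty stack of blocks. At iteration $k=1,2,\dots$:
>
> 1. Compute a rank-one $\tilde Z^k\in\arg\min_{Z\in\mathcal B}\nabla f(Z^{k-1})\bullet Z$.
> 2. Let $N_k=2^j$ be the largest power of two dividing $k$. Remove the top $j$ blocks from the stack, and let $W$ be their sum plus $k\tilde Z^k$. The current point is $Z:=(W+\text{sum of the remaining blocks})/\omega_k$.
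> 3. Set $\beta\leftarrow\delta^2\omega_kN_k^{3/2}/(21\sqrt k)$. While $\operatorname{rank}(W)\ge8$:
>    - Compute $\Delta$ by Proposition 2, with $G_1=X_\Omega$ and $G_2=Z_\Omega$.
>    - If $\|\Delta\|_\Omega^2>\beta$, go to Step 4.
>    - Otherwise set $W\leftarrow W+\Delta$, $Z\leftarrow Z+\Delta/\omega_k$ and $\beta\leftarrow\beta-\|\Delta\|_\Omega^2$.
> 4. Put $W$ on the stack and set $Z^k\leftarrow Z$.

Steps 1 and 2 form a Frank-Wolfe step with step-size $2/(k+1)$. By induction, the block created at iteration $k$ accounts for the iterations $i\in(k-N_k,k]$, and its nuclear norm is at most $\delta$ times the sum of these $i$. We call $N_k$ its *length*. After iteration $k$, the blocks on the stack account for each of $1,\dots,k$ once, and their lengths are the powers of two in the binary expansion of $k$.

It follows that $Z\in\mathcal B$ throughout. By item 1 of Proposition 2, both of $Z\pm\Delta/\omega_k$ also lie in $\mathcal B$. So each move in Step 3 is an in-face step for the whole iterate. Unlike the steps of [9], it need not be a descent step.

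**Theorem 2.** *There is an absolute constant $C$ such that, for every instance of (1) and every $k\ge1$, Algorithm 1 satisfies*
$$f(Z^k)-f^*\le\frac{8\delta^2}{k+2},\qquad\operatorname{rank}(Z^k)\le\min\{k,\ C\,r_\Omega(k)\}.$$
*The rank bound also holds for the sum of the ranks of the stored blocks.*

**Proof:** *Error bound.* Let $\bar Z^i$ be the current point after Step 2 of iteration $i$. Let $\varepsilon_i$ be the sum of $\|\Delta/\omega_i\|_\Omega^2$ over the moves accepted in Step 3. The choice of $G_1,G_2$ gives
$$f(Z^i)=f(\bar Z^i)+\tfrac12\varepsilon_i,\qquad\|Z^i\|_\Omega^2=\|\bar Z^i\|_\Omega^2+\varepsilon_i.$$
Writing $i=t2^j$ with $t$ odd, the budget in Step 3 yields
$$\sum_{i\le k}\omega_i\varepsilon_i\le\frac{\delta^2}{21}\sum_{2^j\le k}2^j\sum_{t\le k/2^j}t^{-1/2}\le\frac{2\delta^2\sqrt k}{21}\sum_{2^j\le k}2^{j/2}\le\frac{k\delta^2}3.\tag{6}$$

Put $h_i:=f(Z^i)-f^*$, $\alpha_i:=2/(i+1)$ and $c_i:=\|\tilde Z^i-Z^{i-1}\|_\Omega^2$. The usual Frank-Wolfe estimate gives $h_i\le(1-\alpha_i)h_{i-1}+\frac12\alpha_i^2c_i+\frac12\varepsilon_i$. Multiplying by $\omega_i$ and summing, we get
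$$\omega_kh_k\le\sum_{i\le k}\left(\frac{i-1}{i+1}c_i+\frac{c_i}{i+1}+\frac{\omega_i\varepsilon_i}2\right).\tag{7}$$
Expanding the squared norm of $\bar Z^i=(1-\alpha_i)Z^{i-1}+\alpha_i\tilde Z^i$ gives
$$\frac{i-1}{i+1}c_i=\|\tilde Z^i\|_\Omega^2+\frac{i-1}2\|Z^{i-1}\|_\Omega^2-\frac{i+1}2\|\bar Z^i\|_\Omega^2.$$
The sum of these terms over $i\le k$ is at most $k\delta^2+\frac12\sum_{i\le k}i\varepsilon_i$. Also $c_1\le\delta^2$ and $c_i\le4\delta^2$, so $c_i/(i+1)\le4\delta^2/3$ for all $i$. Since $i\le\omega_i$, inequalities (6) and (7) give $\omega_kh_k\le(1+\frac43+\frac13)k\delta^2$. Thus
$$h_k\le\frac{16\delta^2}{3(k+1)}\le\frac{8\delta^2}{k+2}.$$

*Rank bound.* The sum of the block ranks grows by at most one per iteration, so it is at most $k$. Consider a block of length $N$ on the stack after iteration $k$, created at iteration $i\le k$. Its nuclear norm is at most $\delta iN$, and its initial budget was at least $\delta^2(iN)^{3/2}/42$. By (5), Step 3 cannot have stopped at a rank above $8s$ if
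$$\varphi(s)\le\frac1{C_0\sqrt{kN}},\qquad C_0:=128\cdot42.\tag{8}$$

Let $s_0:=C_0r_\Omega(k)$ and $s:=\lceil s_0(N/k)^{1/6}\rceil\le s_0$. By (4), $\varphi(s_0)\le1/(C_0k)$ and
$$\varphi(s)\le(s_0/s)^3\varphi(s_0)\le\sqrt{k/N}\,\varphi(s_0),$$
so (8) holds. Since $s_0\ge k^{1/3}$, we also have $s\le2s_0(N/k)^{1/6}$. The lengths $N$ are distinct powers of two not exceeding $k$. Hence the block ranks sum to at most $16s_0/(1-2^{-1/6})\le160s_0$. $\square$

## 4 Lower Bounds

### 4.1 Gradient-based in-face directions

The next observation shows that sparsity alone does not improve the worst case of the existing methods.

**Proposition 3.** *Suppose that $\Omega$ contains $2r$ entries in distinct rows and distinct columns. Consider any method that starts at $0$ and uses Frank-Wolfe steps, away steps, in-face Frank-Wolfe steps, or full optimization over the minimal face, as in [9]. There are data $X$ for which, under a suitable breaking of ties, every iterate of rank at most $r$ has error at least $\delta^2/(8r)$.*

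**Proof:** Let $\mathcal D$ be the space of matrices supported on these $2r$ entries, and let $X\in\mathcal D$ equal $\delta/(2r)$ on each of them. Then $f^*=0$.

If $Z\in\mathcal D$, then $\nabla f(Z)\in\mathcal D$, and both matrices have SVDs made of signed coordinate vectors. So linear optimization over $\mathcal B$ or $\mathcal F(Z)$ has an extreme solution in $\mathcal D$. The orthogonal projection onto $\mathcal D$ maps $\mathcal F(Z)$ into itself and does not increase $f$, so full optimization also has a solution in $\mathcal D$. Thus all iterates can be kept in $\mathcal D$. A matrix in $\mathcal D$ of rank at most $r$ vanishes on at least $r$ of the $2r$ entries, and so $f\ge\frac r2(\delta/2r)^2$. $\square$

### 4.2 Hard instances from quadratic forms

To bound $T_\Omega$ from below, we construct a face that is exposed by a matrix supported on $\Omega$, and on which every displacement is visible in the observed entries. The device is a quantitative version of the stress matrices of rigidity theory [7, 16].

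Let $\mathcal V$ be a set of rows and columns. Call a positive semidefinite matrix $S$ indexed by $\mathcal V$ *admissible* if its diagonal is positive and its nonzero off-diagonal entries occur only on edges of $\Omega$. Let its kernel have dimension $R$, and write the kernel as $\{(\xi_x^Tc)_{x\in\mathcal V}:c\in\mathbb R^R\}$ with $\xi_x\in\mathbb R^R$. Put
$$\nu:=\sum_{x\in\mathcal V}S_{xx}\|\xi_x\|_2^2.$$

**Proposition 4.** *Let $S$ be admissible, with $R\ge2$ even. Suppose that all symmetric $R\times R$ matrices $Y$ satisfy*
$$\sum_{(i,j)\in\Omega,\ i,j\in\mathcal V}S_{ii}S_{jj}(\xi_i^TY\xi_j)^2\ge\kappa\|Y\|_F^2.\tag{9}$$
*Then $T_\Omega(R/2)\ge\kappa R/\nu^2$.*

**Proof:** Let $G_{ij}:=-S_{ij}/\sqrt{S_{ii}S_{jj}}$ for each row $i$ and column $j$ in $\mathcal V$, and let $G$ vanish elsewhere. Then $G$ is supported on $\Omega$. Scaled to unit diagonal, $S$ becomes $\left(\begin{smallmatrix}I&-G\\-G^T&I\end{smallmatrix}\right)$ on $\mathcal V$. Hence $\|G\|_{N\infty}=1$, and the kernel of the scaled matrix is the range of $\binom UV$, with $U,V$ as in (3).

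Consequently the vectors $\sqrt{S_{xx}}\,\xi_x^T$ are the rows of $\binom UVP$ for some invertible $P$, and $\nu=2\|P\|_F^2$. Set $\delta:=\nu/2$. The face (3) contains $Z^*:=UPP^TV^T$. Any point of this face of rank at most $R/2$ has the form $Z=UPMP^TV^T$, with $M$ symmetric of rank at most $R/2$. By (9),
$$\|Z-Z^*\|_\Omega^2\ge\kappa\|M-I\|_F^2\ge\kappa R/2.$$

Now take $X:=Z^*+tG$ with $t>0$. For $Z\in\mathcal B$,
$$f(Z)-f(Z^*)=\tfrac12\|Z-Z^*\|_\Omega^2+t(\delta-G\bullet Z).$$
Both terms are nonnegative, so $Z^*$ is optimal. The matrices in $\mathcal B$ of rank at most $R/2$ form a compact set. As $t\to\infty$, the minimum of the right side over this set therefore tends to its minimum over those members that lie in the face (3). That minimum is at least $\kappa R/4$. Divide by $\delta^2=\nu^2/4$. $\square$

### 4.3 Patterns of bounded degree

**Theorem 3.** *Let $3\le a\le b$ and $r\ge1$. The supremum of $T_\Omega(r)$ over patterns of all sizes with at most $a$ entries per row and at most $b$ entries per column is*
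$$\Theta\left(\frac{\min\{a,r\}\,\min\{b,r\}}{r^3}\right),$$
*with absolute constants.*

**Proof:** We have $e(r)\le\min\{r^2,ar\}$ and $\lambda(0)^2\le ab$. So Theorem 1 gives the upper bound.

For the lower bound, let $R$ be the power of two in $[2r,4r)$. Let $a'$ and $b'$ be the largest powers of two not exceeding $\min\{a/3,R\}$ and $\min\{b/3,R\}$. Put $g:=R/a'$ and $h:=R/b'$, so that $h$ divides $g$.

Form $R$ disjoint classes, each with $g$ rows and $h$ columns. Within a class, split the rows into $h$ equal groups, and join group $t$ to columns $t$ and $t+1$ modulo $h$. This graph is connected and biregular. Let $S$ be the sum of the Laplacians of the classes, each with uniform edge weights of total $1$. Then $S_{ii}=1/g$ on rows and $S_{jj}=1/h$ on columns. On class $u$ we may take $\xi_x$ to be the $u$th coordinate vector, and so $\nu=2R$.

For every ordered pair $(u,v)$ of classes, including $u=v$, also observe the entry in row $v\bmod g$ of class $u$ and column $u\bmod h$ of class $v$. Each row now has at most $2+a'\le a$ entries, and each column has at most $2b'/a'+b'\le b$. These entries give (9) with $\kappa=1/(gh)$. Thus
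$$T_\Omega(r)\ge T_\Omega(R/2)\ge\frac{a'b'}{4R^3}.$$
Finally, $a'\ge\min\{a,r\}/6$ and $b'\ge\min\{b,r\}/6$. $\square$

### 4.4 Random patterns

Fix $\gamma\in(0,1)$ and let $m=n$. Observe each entry independently with probability $\rho=d/n$, where $d=n^\gamma$. Let $\tau(r)$ be the solution $\tau>\rho r$ of
$$\tau\log\frac{\tau}{\rho r}=\log n.$$
It is nondecreasing in $r$ and satisfies $\max\{1,\rho r\}\le\tau(r)\le\max\{\mathrm e\rho r,\log n\}$. Define
$$\psi_0(r):=\frac\rho r+\frac{\min\{r,d\}}{r^3},\qquad\psi(r):=\min\left\{\frac{\tau(r)}{r^2},\ \frac\rho r+\frac d{r^3}\right\}.$$
Then $\psi_0/2\le\psi=O(\psi_0\log n)$, and $\psi(r)\le\psi_0(r)$ for $r\ge d$. If $\gamma<1/2$, then $\tau(r)\le1/(1-2\gamma)$ for $r\le d$, so $\psi=\Theta(\psi_0)$ for all $r$. If $\gamma>1/2$, then $\psi$ exceeds $\psi_0$ by a factor of order $\log n/\log\log n$ at $r\approx1/\rho$.

**Theorem 4.** *There are $c,C>0$, depending only on $\gamma$, such that with probability tending to one the following hold for all $1\le r\le c\sqrt{nd}$:*
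$$c\,\psi_0(r)\le T_\Omega(r)\le C\varphi_\Omega(r)\le C^2\psi(r),$$
*and, if $\gamma\ne1/2$, also $T_\Omega(r)\ge c\,\psi(r)$.*

So for $\gamma\ne1/2$ the functions $T_\Omega$, $\varphi_\Omega$ and $\psi$ have the same order. For $\gamma<1/2$, the tradeoff is $1/r^2$ up to rank $d$, then $d/r^3$ up to rank $\sqrt n$, and then $\rho/r$ up to rank $c\sqrt{nd}$. Since $|\Omega|\sim nd$, it vanishes a constant factor later, by the Barvinok–Pataki bound.

The proof uses three tools. The first is an embedding statement, proved in Appendix A.

**Proposition 5.** *There are an even integer $L\ge2$ and $c_1>0$, depending only on $\gamma$, with the following property for all large $n$. Let $H$ be a loopless multigraph with at most $c_1n$ vertices, at most $c_1n$ edges, and maximum degree at most $c_1d$. Observe entries independently with probability $\rho/2$. With probability at least $1-1/n$, the pattern contains a copy of $H$ in which vertices are columns and edges are replaced by internally disjoint paths of length $L$.*

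The second tool is a quadratic form that we call a *wire*. Given a path $x_0,\dots,x_L$ in $\Omega$ and a sign $\sigma$, put $y_t:=z_{x_t}$ for $t<L$ and $y_L:=\sigma z_{x_L}$. The wire is
$$L\sum_{t=0}^{L-1}(y_{t+1}-y_t)^2-(y_L-y_0)^2.$$
It is nonnegative, and it vanishes exactly when $y$ is an arithmetic progression. Its interior diagonal entries equal $2L$, and its trace is less than $2L^2$. Its only cross term that is not on an edge of the path is $2\sigma z_{x_0}z_{x_L}$.

The third tool is Kashin's theorem [15]: there is $c_0>0$ such that every $\mathbb R^{2g}$ has a $g$-dimensional subspace $\mathcal K$ on which $\|x\|_1\ge c_0\sqrt{2g}\,\|x\|_2$. This property passes to tensor products, as in [12]. Indeed, if all rows and columns of a $2g\times2g$ matrix $A$ lie in $\mathcal K$, then Minkowski's inequality gives
$$\sum_{u,v}|A_{uv}|\ge c_0\sqrt{2g}\sum_u\|A_{u\cdot}\|_2\ge c_0\sqrt{2g}\Big(\sum_v\|A_{\cdot v}\|_1^2\Big)^{1/2}\ge2gc_0^2\|A\|_F.$$
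Put $\eta_0:=c_0^4/4$, and let $\mathcal I$ contain all but at most a fraction $\eta_0$ of the positions. By the Cauchy–Schwarz inequality, the omitted positions contribute at most $gc_0^2\|A\|_F$ to the left side. A second application of that inequality gives
$$\sum_{(u,v)\in\mathcal I}A_{uv}^2\ge\eta_0\|A\|_F^2.\tag{10}$$

**Proof of Theorem 4:** *Upper bound.* We use [17, Theorem 5.2]: if a random graph on $N$ vertices has independent edges with probabilities at most $d'/N$, where $d'\ge\log N$, then with probability at least $1-1/N$ its adjacency matrix is within $O(\sqrt{d'})$ of its mean in spectral norm. With $N=2n$ and $d'=2d$, this gives $\lambda(\rho)^2=O(d)$.

Next, with $\tau=\tau(r)$ and $K=\lceil3\tau r\rceil$, a union bound gives
$$\Pr[e(r)\ge K]\le n^{2r}(\mathrm e\rho r^2/K)^K\le n^{2r}(\rho r/\tau)^{3\tau r}=n^{-r}.$$
Hence, with probability tending to one, $\varphi_\Omega(r)=O(\psi(r))$ for all $r\le n$. Now apply Theorem 1.

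For the lower bounds, recall that $T_\Omega$ is nonincreasing, while $r^3\psi_0(r)$ and $r^3\psi(r)$ are nondecreasing. So it suffices to bound $T_\Omega(R/2)$ by a multiple of $\psi_0(R)$, or of $\psi(R)$, for each power of two $2\le R\le4c\sqrt{nd}$. Each construction below fails with probability $O(1/n)$, which allows a union bound over $R$.

*The term $\rho/R$.* The pattern contains the union of two independent patterns $\Omega_1,\Omega_2$ of rate $\rho/2$. Let $g$ be the smaller of $R$ and the least power of two that is at least $\log n$.

Let $H$ consist of $2R$ disjoint paths with $h:=\lfloor c_1n/(8R)\rfloor$ edges each, arranged in $R/g$ groups of $2g$ paths. Within each group, add edges joining the first vertices of the paths in all pairs. For large $n$, Proposition 5 embeds $H$ in $\Omega_1$. Each of the $2R$ paths becomes a path with $\ell:=hL/2$ rows and $\ell+1$ columns, which we call a class.

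Let $S_0$ be the sum of the Laplacians of the classes, and let $\Pi$ be the orthogonal projector onto $\mathcal K^\perp$. For each group, take the form $z^T\Pi z$ on its $2g$ first vertices. For each pair $u<v$ in the group with $\Pi_{uv}\ne0$, add $|\Pi_{uv}|$ times the wire of sign $-\operatorname{sign}\Pi_{uv}$ on the joining path. Discard the other joining paths. Let $S_1$ be the sum of these forms over all groups. The cross terms between first vertices cancel, so $S:=S_0+\epsilon S_1$ is admissible for every $\epsilon>0$.

A vector is in the kernel of $S$ exactly when it is constant on classes, its class values lie in $\mathcal K$ within each group, and all wires vanish on it. So the kernel has dimension $R$. Parametrize it by an orthonormal basis of $\mathcal K$ in each group. Then $\nu\to4\ell R$ as $\epsilon\to0$, and we fix $\epsilon$ with $\nu\le5\ell R$. On the classes, $S_{xx}\ge1$.

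Call an ordered pair $(u,v)$ of classes *bad* if $\Omega_2$ has fewer than $\rho\ell^2/4$ entries between the rows of $u$ and the columns of $v$. Given $\Omega_1$, these events are independent. By the Chernoff bound, each has probability at most $\exp(-\rho\ell^2/16)$. If $c$ is small enough, then $\rho\ell^2\ge32/\eta_0$. The probability that a given ordered pair of groups has more than $4\eta_0g^2$ bad pairs is then at most
$$2^{4g^2}\exp(-\eta_0g^2\rho\ell^2/4)\le\exp(-\eta_0g^2\rho\ell^2/8)\le n^{-3}.$$
The last inequality holds for large $n$ because either $g\ge\log n$, or $g=R$ and $g^2\rho\ell^2$ has order $nd$.

Take a union bound over pairs of groups, and apply (10) to each $g\times g$ block of $Y$, written in the basis of $\mathcal K$. This gives (9) with $\kappa=\eta_0\rho\ell^2/4$. By Proposition 4,
$$T_\Omega(R/2)\ge\frac{\eta_0\rho}{100R}.\tag{11}$$

*The term $\min\{R,d\}/R^3$.* If $2R^2>c_1n$, this term is $O(\rho/R)$ and (11) suffices. Otherwise put $\bar d:=\min\{R,\lfloor c_1d/4\rfloor\}$ and $h:=\lceil R/\bar d\rceil$.

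Let $H$ consist of $R$ paths with vertices $(u,0),\dots,(u,h)$, for $u=1,\dots,R$. For each $u<v$, add two parallel edges between $(u,v\bmod h)$ and $(v,u\bmod h)$. Then $H$ has at most $2R^2$ vertices and at most $2R^2$ edges, and its degrees are at most $2\bar d+2\le c_1d$. Embed it by Proposition 5.

Let $S$ be $\bar d$ times the sum of the Laplacians of the $R$ subdivided paths, plus two wires of opposite signs for each pair of parallel edges. The extra cross terms cancel, so $S$ is admissible. Its kernel has dimension $R$. With $\mathbf e_u$ denoting the coordinate vectors, we have $\xi_x=\mathbf e_u$ on path $u$, and $\xi_{x_t}=(1-t/L)\mathbf e_u\pm(t/L)\mathbf e_v$ in the interior of the two wires from $u$ to $v$. Since $h\bar d\le2R$,
$$\nu\le\operatorname{Tr}S\le2RhL\bar d+2L^2R^2\le4L^2R^2.$$

An edge of path $u$ contributes at least $\bar d^2Y_{uu}^2$ to the sum in (9). The first edges of the two wires from $u$ to $v$ together contribute at least
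$$2L\bar d\sum_\pm\big((1-1/L)Y_{uu}\pm Y_{uv}/L\big)^2\ge\frac{4\bar d}LY_{uv}^2.$$
So (9) holds with $\kappa=\bar d/L$, and $T_\Omega(R/2)\ge\bar d/(16L^5R^3)$. Together with (11), this proves the bound by $\psi_0$ for every $\gamma$, and hence the bound by $\psi$ for $\gamma<1/2$.

*The term $\tau(R)/R^2$ for $\gamma>1/2$.* Put $\tau:=\tau(R)$, $\eta:=(2\gamma-1)/4$ and $C_1:=\max\{2/\eta,1/(1-\gamma)\}$. If $\tau\le C_1\max\{1,\rho R\}$, then $\psi(R)\le C_1\psi_0(R)$ and we are done. Otherwise the equation defining $\tau$ gives
$$\tau\le\log n,\qquad\rho R\le\tfrac\eta2\log n,\qquad R=\tau n^{1-\gamma-1/\tau}\ge\tau.$$

Let $t:=\lfloor\eta\tau\rfloor$, so that $2\le t\le R$. Fix $R$ columns. A row has exactly $t$ observed entries in these columns with probability
$$\pi\ge(\rho R/t)^t\,\mathrm e^{-2\rho R}\ge(\rho R/\tau)^{\eta\tau}n^{-\eta}=n^{-2\eta}.$$
Assign each such row to one of its $t$ columns, uniformly and independently. The number of rows assigned to column $u$ is binomial with mean $\ell:=n\pi/R$. The number of these that are also observed in a given column $v\ne u$ is binomial with mean $\ell(t-1)/(R-1)$. Since $R\le n^{1-\gamma}\log n$, all these means are at least $n^{2\eta}/\log^2n$. So with probability $1-O(1/n)$, all the counts are within a factor of two of their means.

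Let $S$ be the sum of the Laplacians of the $R$ stars formed by the columns and their assigned rows. Then $\xi_x=\mathbf e_u$ on star $u$, and $\nu\le4\ell R$. The diagonal of $S$ is $1$ on rows and at least $\ell/2$ on columns. Hence (9) holds with $\kappa=\ell^2(t-1)/(4R)$, and
$$T_\Omega(R/2)\ge\frac{t-1}{64R^2}\ge\frac{\eta\tau}{256R^2}\ge\frac{\eta}{256}\psi(R).\qquad\square$$

**Optimality of Algorithm 1.** Let $\Omega$ satisfy the conclusions of Theorem 4 with $\gamma\ne1/2$. Suppose that some method guarantees error $8\delta^2/(k+2)$ at rank $r\le c\sqrt{nd}$ for all data on $\Omega$. Then $T_\Omega(r)\le8/k$, so $\varphi_\Omega(r)\le M/k$ for an integer $M$ depending only on $\gamma$. By (4), $\varphi_\Omega(Mr)\le1/k$, which means that $r\ge r_\Omega(k)/M$. In this range of ranks, no method can improve the rank bound of Theorem 2 by more than a constant factor, whatever its running time.

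**Summary Conclusions.** Sparse observation changes the exponent of the tradeoff (2), and in-face steps attain the improved tradeoff at every iteration of a Frank-Wolfe method. The bounds are sharp in the worst case under degree constraints, and for almost every pattern of density $n^{\gamma-1}$ with $\gamma\ne1/2$. At $\gamma=1/2$ they agree up to a factor $O(\log n)$. They are not sharp for every pattern: a single fully observed row has $T_\Omega(1)=0$. Our results concern the worst case over the data, and optimization error rather than statistical recovery. The constants in the rank bounds are large, and we have not tested Algorithm 1 numerically.

## A Appendix - Proof of Proposition 5

The pigeonhole argument below is a standard way of connecting vertices in random graphs, see for example [18].

Fix an odd $q$ with $(q-2)\gamma\ge2$. Put $L:=q+3$, $c_1:=1/(16q)$ and $N:=\lfloor n/(2q)\rfloor$. Reserve disjoint layers $V_1,\dots,V_q$ of size $N$, consisting of columns for odd indices and of rows for even indices. At least $n/2$ rows and $n/2$ columns remain. Place the vertices of $H$ on remaining columns.

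*Leaves.* For each vertex of $H$ in turn, select one new neighbor among the remaining rows for each incident edge. We call these rows leaves. At most $2c_1n\le n/4$ rows are ever selected. So each vertex has at least $d/16\ge c_1d$ available neighbors, except with probability $\mathrm e^{-d/64}$.

*Layers.* Put $\mu:=\lceil6\log n/\rho\rceil$ and $K:=\lfloor N/(2\mu)\rfloor$. For large $n$ we have $\mu\le N/4$ and $K\ge n^{\gamma/2}$. Reveal the entries between consecutive layers. Except with probability $qn^{2\mu}\mathrm e^{-\rho\mu^2/2}\le qn^{-\mu}$, any $\mu$ vertices of one layer and any $\mu$ vertices of the next are joined by some edge. Assume this holds.

Suppose that at most $N/4$ vertices of each layer have been used. Then any $\mu$ vertices of $V_t$, $t<q$, have at least $N-\mu-N/4\ge N/2\ge K\mu$ unused neighbors in $V_{t+1}$. Say that a subset of $V_1$ *reaches* a vertex if there is a path to it from the subset through unused vertices of successive layers. Call an unused vertex of $V_1$ *good* if it reaches at least $N/2$ vertices of $V_q$.

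We claim that every set of $\mu$ unused vertices of $V_1$ contains a good vertex. Such a set reaches at least $N/2$ vertices of $V_2$. Suppose that a set $A$ reaches at least $N/2$ vertices of $V_t$, where $t<q$. Split $A$ into at most $K$ parts of size at most $\lceil|A|/K\rceil$. One part reaches at least $\mu$ vertices of $V_t$, and hence at least $N/2$ vertices of $V_{t+1}$. After $q-2$ such steps a single vertex remains, because $K^{q-2}\ge n\ge\mu$. This proves the claim. It follows that at least $N/2$ vertices are good.

*Paths.* Process the edges of $H$ one at a time. Each uses one vertex per layer, so at most $c_1n\le N/4$ vertices of any layer are used. Let $x,y$ be the two leaves of the current edge. Their entries in the layers have not yet been revealed. Except with probability $\mathrm e^{-\rho N/4}$, the leaf $x$ has a good neighbor. With the same bound on the failure probability, $y$ is adjacent to a vertex of $V_q$ reached from that neighbor. This completes a path of length $q+3=L$ between the ends of the edge.

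Since $\rho N$ has order $n^\gamma$, the failure probabilities sum to less than $1/n$ for large $n$. $\square$
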